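\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\qedsymbol}{$\triangle$}

\begin{document}
\begin{center}
{\bf SHARP LIMITS OF HIGHER-ORDER STRONG SUBREGULARITY\\ FOR MAXIMAL MONOTONE OPERATORS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} We study strong metric subregularity of order $q>1$ for maximal monotone operators in real Hilbert spaces. Near the reference point of the graph, this property forces a growth estimate with the sharp exponent $q/(q-1)$, in place of the exponent $1+1/q$ known for convex subdifferentials. A locally bounded monotone perturbation lowers the order by at most one, and this loss does occur. We then ask whether the property can hold above every point of a straight line, that is, at some pair $(x,y)$ of the graph for each $x$ on the line. This is impossible for convex subdifferentials. For maximal monotone operators it is impossible in the plane, possible in $\R^3$ exactly when $q\le 5/4$, and possible in $\ell^2$ exactly when $q<2$. Along a $k$-dimensional subspace of $\R^n$, some order $q>1$ is possible exactly when $n\ge 2k+1$.}

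\section{Introduction}

This paper concerns the limits of {\em higher-order strong subregularity}. Let $X$ be a real Hilbert space and let $q>0$. A mapping $F\colon X\rightrightarrows X$ is {\em strongly $q$-subregular} at $(\ox,\oy)\in\gph F$, with constants $\kappa,\gamma>0$, if
\begin{equation}\label{sub}
\|x-\ox\|\le\kappa\|y-\oy\|^q\quad\text{for all }(x,y)\in\gph F\text{ with }\|x-\ox\|\le\gamma.
\end{equation}
The case $q=1$ is classical \cite{dr}. The range $q>1$ was opened up by Mordukhovich and Ouyang \cite{mo}, who used it to obtain convergence of order $q$ for quasi-Newton methods. We start from three of their findings.

{\bf (A)} Subregularity of order $q$ of a subdifferential entails growth of order $1+1/q$ of the function, under a lower estimate that is automatic in the convex case \cite[Theorem~3.4]{mo}. For a convex subdifferential $F$, estimate \eqref{sub} thus gives $\la y-\oy,x-\ox\ra\ge c\|x-\ox\|^{1+1/q}$ for $x$ near $\ox$.

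{\bf (B)} Strong $q$-subregularity with $q\ge1$ survives perturbations with a small Lipschitz modulus \cite[Theorem~4.1]{mo}.

{\bf (C)} Orders $q>1$ are meaningful at a point, whereas metric $q$-regularity around a point degenerates \cite[Section~1]{mo}.

For $q=1$, statement (A) goes back to \cite{ag,dmn}. Cibulka, Dontchev and Kruger \cite[Section~4]{cdk} extended (B) to H\"older calm perturbations with exponent at least $1/q$. Criteria via H\"older graphical derivatives are given in \cite{klyz}, and more general gauges are applied to Newton methods in \cite{lmz}. A growth estimate for $\la y-\oy,x-\ox\ra$ readily implies subregularity; see, e.g., \cite{kl} for $q=1$. The converse fails for monotone operators when $q\le1$. Indeed, the rotation $J$ of the plane by a right angle is strongly $1$-subregular, while $\la Jx,x\ra=0$ and the monotone perturbation $-J$ destroys the property. We are not aware of earlier results on the converse for general monotone operators when $q>1$.

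We determine how far (A) and (B) extend to maximal monotone operators with $q>1$. Growth does hold, but with the exponent $q/(q-1)$. Locally bounded monotone perturbations leave the order $q-1$, and convex perturbations with H\"older exponent $\theta\le1/q$ leave the order $q-1+q\theta$. One operator in the plane shows that all these exponents are sharp.

Our main results concern (C). They measure how far the pointwise property can spread. Put
$$
\Sigma_q(F):=\big\{x\in X\;\big|\;F\text{ is strongly $q$-subregular at }(x,y)\text{ for some }y\in F(x)\big\}.
$$
By (A), for a convex subdifferential and $q>1$ this set meets every line in a null set. The weaker growth of monotone operators leaves room for different behavior.

\begin{Theorem}[\bf exact orders along a line]\label{main1}
Let $q>1$, and let $E$ be a line in a real Hilbert space $X$. A maximal monotone operator $F$ on $X$ with $E\subset\Sigma_q(F)$

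{\bf (i)} does not exist when $\dim X\le2$;

{\bf (ii)} exists if and only if $q\le5/4$ when $\dim X=3$;

{\bf (iii)} exists if and only if $q<2$ when the Hilbert dimension of $X$ is infinite and less than the continuum, in particular when $X=\ell^2$;

{\bf (iv)} exists if and only if $q\le2$ when the Hilbert dimension of $X$ is at least the continuum.
\end{Theorem}

\begin{Theorem}[\bf exact dimension threshold along a subspace]\label{main2}
Let $E$ be a subspace of $\R^n$ of dimension $k\ge1$. There are $q>1$ and a maximal monotone operator $F$ on $\R^n$ with $E\subset\Sigma_q(F)$ if and only if $n\ge2k+1$. In that case, with $\rho:=k/(n-k)$, such an operator exists for $q\le1+(1-\rho)\rho^{\rho/(1-\rho)}$ and does not exist for $q>2-\rho$.
\end{Theorem}

In our examples the constants in \eqref{sub} are uniform along $E$. The negative statements assume no uniformity, and in separable spaces they show that $E\cap\Sigma_q(F)$ is a null set. Since \eqref{sub} with $q>1$ says that $F^{-1}$ has zero derivative at $\oy$, the examples are monotone relatives of Whitney's function \cite{w}, whose critical values fill an interval.

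The rest of the paper is arranged as follows. Section~2 collects the tools we need. Section~3 treats growth and perturbations. Section~4 proves the negative parts of Theorems~\ref{main1} and~\ref{main2}, and Section~5 gives the constructions. Section~6 says what remains open.

We write $\B(x,r)$ for closed balls and $d(\cdot;\Omega)$ for distance functions. Null sets in a finite-dimensional space $E$ refer to the Lebesgue measure of $E$. After a translation, lines pass through the origin. We use without comment that $\Sigma_q(F)\subset\Sigma_{q'}(F)$ for $0<q'<q$.

\section{Tools from Monotone Operator Theory}

Let $F$ be maximal monotone. Then $(F+\lambda I)^{-1}$ is single-valued and everywhere defined for $\lambda>0$, and $\gph F$ is sequentially closed in the weak$\times$strong topology. The subdifferential of a proper l.s.c.\ convex function is maximal monotone. See \cite{bc} for these facts.

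Given such a function $\Phi$ on a product $E\times Z$ of Hilbert spaces, define $F_\Phi$ by
\begin{equation}\label{partial}
(u,z)\in F_\Phi(x,\zeta)\iff(u,\zeta)\in\partial\Phi(x,z).
\end{equation}
This is Spingarn's {\em partial inverse} \cite{sp} of $\partial\Phi$. It is maximal monotone, because exchanging $z$ and $\zeta$ does not change the monotonicity inequality.

Mignot's theorem \cite{mi} (see also \cite{aa}) says that a maximal monotone operator in finite dimensions is differentiable at almost every point of its domain. Passing to a maximal extension, we obtain the following for every monotone $M\colon\R^k\rightrightarrows\R^k$: for almost every $x\in\dom M$ there is $m\in\mathbb N$ such that
\begin{equation}\label{calm}
\|u'-u\|\le m\|x'-x\|\quad\text{whenever }u\in M(x),\ u'\in M(x'),\ \|x'-x\|\le1/m.
\end{equation}

We also need a solvability statement, obtained by a standard regularization argument.

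\begin{Lemma}[\bf local solvability]\label{solv}
Let $F$ be maximal monotone and satisfy \eqref{sub}. If $\|v-\oy\|<(\gamma/\kappa)^{1/q}$, then there is $u\in F^{-1}(v)$ with $\|u-\ox\|\le\kappa\|v-\oy\|^q$.
\end{Lemma}
\begin{proof}
Let $\ox=\oy=0$ and $u_\lambda:=(F+\lambda I)^{-1}(v)$ for $\lambda>0$. Monotonicity gives $\la v-\lambda u_\lambda,u_\lambda\ra\ge0$, whence $\|u_\lambda\|\le\|v\|/\lambda$ and $\|v-\lambda u_\lambda\|\le\|v\|$. It also gives $\lambda\|u_\lambda-u_\mu\|\le|\lambda-\mu|\,\|u_\mu\|$, so $u_\lambda$ is continuous in $\lambda$. By \eqref{sub}, the inequality $\|u_\lambda\|\le\gamma$ implies $\|u_\lambda\|\le\kappa\|v\|^q<\gamma$. It holds for large $\lambda$, and hence by continuity for all $\lambda>0$. Take for $u$ the weak limit of $u_\lambda$ along a suitable sequence $\lambda\downarrow0$.
\end{proof}

\section{Growth and Monotone Perturbations}

The first result says that $q-1$ of the $q$ powers of the residual in \eqref{sub} can be replaced by powers of its component along $x-\ox$.

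\begin{Theorem}[\bf characterization of higher-order strong subregularity]\label{growth}
Let $F$ be maximal monotone, let $(\ox,\oy)\in\gph F$, and let $q>1$. If \eqref{sub} holds, then
\begin{equation}\label{gr}
\|x-\ox\|^q\le2^q\kappa\,\la y-\oy,x-\ox\ra^{q-1}\|y-\oy\|
\end{equation}
for all $(x,y)\in\gph F$ with $\|x-\ox\|\le\gamma$. Conversely, \eqref{gr} implies \eqref{sub} with $2^q\kappa$ in place of $\kappa$.
\end{Theorem}
\begin{proof}
The converse follows from the Cauchy--Schwarz inequality. To prove \eqref{gr}, let $\ox=\oy=0$ and $x\ne0$. Put $e:=x/\|x\|$, $h:=\la y,e\ra\ge0$, and $\delta:=(\gamma/\kappa)^{1/q}$. For $0<s<\delta$, Lemma~\ref{solv} provides $u\in F^{-1}(se)$ with $\|u\|\le\kappa s^q$. Hence
$$
0\le\la y-se,x-u\ra\le(h-s)\|x\|+\kappa s^q\|y-se\|.
$$
Since $q>1$, this fails for small $s$ if $h=0$. Thus $h>0$. If $2h<\delta$, take $s=2h$ and use $\|y-2he\|=\|y\|$ to get
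$$
h\|x\|\le\kappa(2h)^q\|y\|.
$$
If $2h\ge\delta$, the same estimate follows from $h\le\|y\|$ and $\|x\|\le\gamma=\kappa\delta^q$. Multiplying it by $\|x\|^{q-1}/h$ gives \eqref{gr}.
\end{proof}

In particular, for some $c>0$ and all $(x,y)\in\gph F$ near $(\ox,\oy)$ we have
\begin{equation}\label{gr2}
\la y-\oy,x-\ox\ra\ge c\|x-\ox\|^{q/(q-1)}.
\end{equation}

\begin{Theorem}[\bf order retained under monotone perturbations]\label{pert}
Let $F$ be maximal monotone and strongly $q$-subregular at $(\ox,\oy)$ with $q>1$. Let $G$ be monotone with $\bar z\in G(\ox)$.

{\bf (i)} If $F$ or $G$ is bounded on a neighborhood of $\ox$, then $F+G$ is strongly $(q-1)$-subregular at $(\ox,\oy+\bar z)$.

{\bf (ii)} Let $G=\partial g$ for a convex function $g$ such that $g(x)\le g(\ox)+\la\bar z,x-\ox\ra+L\|x-\ox\|^{1+\theta}$ near $\ox$, where $L>0$ and $0\le\theta\le1/q$. Then $F+G$ is strongly $(q-1+q\theta)$-subregular at $(\ox,\oy+\bar z)$.
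\end{Theorem}
\begin{proof}
Let $\ox=\oy=\bar z=0$. Take a small $x\ne0$ and $w=y+z$ with $y\in F(x)$ and $z\in G(x)$. It suffices to treat $\|w\|\le1$. Both $\la y,x\ra$ and $\la z,x\ra$ are nonnegative, so both are at most $a:=\|w\|\,\|x\|$. By \eqref{gr} we have $a>0$ and
\begin{equation}\label{p1}
\|x\|\le2^q\kappa\|w\|^{q-1}\|y\|\le2^q\kappa\|w\|^{q-1}\big(\|w\|+\|z\|\big).
\end{equation}
This proves (i). In (ii) we may assume $g(0)=0$, so that $g\ge0$. The subgradient inequality, tested at the points of norm $s$, gives $s\|z\|\le a+Ls^{1+\theta}$ for small $s>0$. Taking $s=a^{1/(1+\theta)}$ yields $\|z\|\le(1+L)a^{\theta/(1+\theta)}$. By \eqref{p1}, for some constant $C$ either $\|x\|\le C\|w\|^q$ or
$$
\|x\|^{1/(1+\theta)}\le C\|w\|^{q-1+\theta/(1+\theta)}.
$$
Since $q-1+q\theta\le q$, both cases give $\|x\|=O(\|w\|^{q-1+q\theta})$.
\end{proof}

\begin{Example}[\bf the exponents are sharp]\label{ex}
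Fix $q>1$. Let $F=F_\Phi$ on $\R\times\R$, where
$$
\Phi(a,b):=\frac q{q+1}|a|^{1+1/q}+\max\{|b|^q-a,0\}.
$$
Then $y\in F(x)$ means that
$$
y_1=|x_1|^{1/q}\sgn x_1-\lambda,\qquad x_2=\lambda q|y_2|^{q-1}\sgn y_2
$$
for some $\lambda\in[0,1]$, with $\lambda=0$ if $x_1>|y_2|^q$ and $\lambda=1$ if $x_1<|y_2|^q$. In particular, $F$ is bounded on bounded sets.

If $x_1>|y_2|^q$, then $x=(y_1^q,0)$. If $x_1=|y_2|^q$, then $\lambda=|y_2|-y_1\le2\|y\|$, and so $\|x\|\le(1+2q)\|y\|^q$. If $x_1<|y_2|^q$, then $y_1<|y_2|-1$, and so $\|y\|>1/2$. Hence $F$ is strongly $q$-subregular at $(0,0)$.

The graph of $F$ contains the pairs
$$
x=(s^q,\,q\lambda s^{q-1}),\quad y=(s-\lambda,\,s)\qquad(s>0,\ 0\le\lambda\le1).
$$
Fix an arbitrarily small $\lambda>0$ and let $s\downarrow0$. Then $\la y,x\ra=O(s^q)$ and $\|x\|\ge q\lambda s^{q-1}$, so the exponent in \eqref{gr2} cannot be lowered on any neighborhood of $(0,0)$.

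Next let $0\le\theta\le1/q$ and $g(x):=|x_1|^{1+\theta}/(2+2\theta)$. For small $s$ take $\lambda=s+s^{q\theta}/2$. Then $y+\nabla g(x)=(0,s)$, while $x\to0$ and $\|x\|\ge s^{q-1+q\theta}/2$. Thus the order in Theorem~\ref{pert}(ii) cannot be raised. The case $\theta=0$ shows the same for Theorem~\ref{pert}(i).
\end{Example}

\section{Upper Bounds on the Order along Subspaces}

In this section $F$ is maximal monotone on $X$, $q>1$, and $E\subset X$ is a subspace of finite dimension $k\ge1$. The component of $F$ tangent to $E$ is calm almost everywhere on $E$. Higher-order subregularity must therefore come from the normal component, which the next lemma describes.

\begin{Lemma}[\bf conditions on the normal component]\label{red}
Up to a null set, $E\cap\Sigma_q(F)$ is a countable union of sets $\Omega$, each admitting a bounded mapping $\sigma\colon\Omega\to E^\perp$ and a constant $C\ge1$ with the following properties.

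{\bf (a)} $\|x'-x\|^{2-q}\le C\|\sigma(x')-\sigma(x)\|$ for all distinct $x,x'\in\Omega$.

{\bf (b)} For every $x\in\Omega$, unit vector $e\in E$, and $t\in(0,1/C]$ there is $\zeta\in E^\perp$ such that
$$
\la e,x'-x\ra\le\la\zeta,\sigma(x')-\sigma(x)\ra+\frac Ct\|x'-x\|^2+Ct^q\quad\text{for all }x'\in\Omega.
$$
\end{Lemma}
\begin{proof}
For $x\in E\cap\Sigma_q(F)$ choose $y(x)\in F(x)$ such that $F$ is strongly $q$-subregular at $(x,y(x))$. Write $y(x)=u(x)+\sigma(x)$ with $u(x)\in E$ and $\sigma(x)\in E^\perp$. For $x\in E$ let $M(x)$ be the orthogonal projection of $F(x)$ onto $E$. Then $M$ is monotone on $E$. So for almost every $x\in E\cap\Sigma_q(F)$ there is $m\in\mathbb N$ such that \eqref{calm} holds, $\|y(x)\|\le m$, and \eqref{sub} holds at $(x,y(x))$ with $\kappa=m$ and $\gamma=1/m$. Split the points belonging to a given $m$ into countably many sets $\Omega$ whose diameter $r_0$ satisfies $r_0\le1/m$ and $(2m)^qmr_0^{q-1}\le1/2$.

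Let $x,x'\in\Omega$ and $r:=\|x'-x\|$. Then $\la y(x')-y(x),x'-x\ra\le mr^2$. For $r>0$, estimate \eqref{gr} gives
$$
r^{2-q}\le(2m)^q\big(mr+\|\sigma(x')-\sigma(x)\|\big)\le\tfrac12r^{2-q}+(2m)^q\|\sigma(x')-\sigma(x)\|,
$$
which is (a).

For $0<t<m^{-2}$, Lemma~\ref{solv} provides $a\in E$ and $b\in E^\perp$ with $y(x)+te\in F(x+a+b)$ and $\|a\|\le mt^q$. Monotonicity with respect to $(x',y(x'))$ gives
$$
t\la e,x'-x\ra\le mr^2+(mr+t)mt^q-\la b,\sigma(x')-\sigma(x)\ra.
$$
Since $rt^q\le r^2+t^{q+1}$, we obtain (b) with $\zeta=-b/t$.
\end{proof}

\begin{Theorem}[\bf general obstructions]\label{obs}
The set $E\cap\Sigma_q(F)$ is null in each of the following cases:

{\bf (i)} $F=\partial f$ for a proper l.s.c.\ convex function $f$;

{\bf (ii)} $q>2$, or $q=2$ and $X$ is separable;

{\bf (iii)} $X=\R^n$ and $k>(2-q)(n-k)$.

\noindent Moreover, $E\not\subset\Sigma_2(F)$ whenever the Hilbert dimension of $X$ is less than the continuum.
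\end{Theorem}
\begin{proof}
In case (i), statement (A) gives $\la y(x')-y(x),x'-x\ra\ge c\|x'-x\|^{1+1/q}$ for $x'\in\Omega$ near $x\in\Omega$, in the notation of the preceding proof. The left side is at most $m\|x'-x\|^2$. So every point of $\Omega$ is isolated, and $\Omega$ is countable.

If $q>2$, property (a) and the boundedness of $\sigma$ again show that $\Omega$ is countable. If $q=2$, property (a) says that $\sigma$ is injective with a $1/C$-separated range. The cardinality of $\Omega$ is then at most $\max\{\aleph_0,\dim X\}$. This proves (ii). It also proves the last assertion, because the complement of a null set in $E$ has the cardinality of the continuum.

In case (iii) we may assume $q<2$. Cover $\sigma(\Omega)$ by $O(\ve^{-(n-k)})$ sets of diameter $\ve$. By (a), $\Omega$ is covered by as many sets of diameter $O(\ve^{1/(2-q)})$. Its outer measure is thus $O(\ve^{k/(2-q)-(n-k)})$, which tends to zero as $\ve\downarrow0$.
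\end{proof}

For a line in $\R^3$, Theorem~\ref{obs} only excludes $q>3/2$. The sharp bound uses property (b). At scales where $\sigma(\Omega)$ surrounds one of its points, (b) forces $\sigma^{-1}$ to be nearly affine. By (a), the slope must tend to zero. We show that it can drop substantially only after a long run of scales at which $\sigma(\Omega)$ is essentially one-dimensional, and that these runs leave $\sigma(\Omega)$ too small.

\begin{Theorem}[\bf the bound $5/4$ in dimension three]\label{five}
If $E$ is a line in $X=\R^3$ and $q>5/4$, then $E\cap\Sigma_q(F)$ is null.
\end{Theorem}
\begin{proof}
We may assume $q<2$. Put $\alpha:=1/(2-q)$, so that $\alpha(q-1)=\alpha-1>1/3$. Fix $\lambda$ and $\ve>0$ with
$$
1/3<\lambda<\lambda+3\ve<\alpha-1.
$$
Suppose that a set $\Omega\subset E=\R$ from Lemma~\ref{red} is not null. After translating and scaling $\sigma$, we have $\Gamma:=\sigma(\Omega)\subset[0,1)^2$. By (a), the inverse $\xi:=\sigma^{-1}\colon\Gamma\to\Omega$ exists and is H\"older continuous with exponent $\alpha$.

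Let $L\ge20$ be an integer, to be fixed in Step~1. For $z\in\Gamma$ and integers $i\ge0$ define
$$
\Gamma_i(z):=\Gamma\cap\B(z,2L^{-i}),\qquad s_i(z):=\sup_{z'\in\Gamma_i(z)}|\xi(z')-\xi(z)|=:L^{-i-\nu_i(z)},
$$
with $\nu_i(z)=\infty$ if $s_i(z)=0$. H\"older continuity gives
\begin{equation}\label{low}
s_i(z)=O(L^{-\alpha i}),\qquad\text{that is,}\qquad\nu_i(z)\ge(\alpha-1)i-O(1).
\end{equation}
Let $S(z)$ be the set of those $i$ for which every unit vector $v\in\R^2$ admits $z'\in\Gamma_i(z)$ with $\la v,z'-z\ra>L^{-i-1}$. Let $N_i(z)$ be the number of elements of $S(z)\cap[0,i)$.

\smallskip
{\bf Step 1.} {\em For a suitable $L$ there is $z\in\Gamma$ such that}
\begin{equation}\label{up}
\nu_i(z)\le N_i(z)+\ve i\quad\text{for all large }i.
\end{equation}
Let $Q$ be a half-open grid square of side $L^{-l}$, divided into $L^2$ subsquares. Let $K$ be the closed convex hull of $\Gamma\cap Q$. Every $z\in\Gamma\cap Q$ satisfies $\Gamma\cap Q\subset\Gamma_l(z)$. So if $l\notin S(z)$, then $z$ lies within $L^{-l-1}$ of the boundary of $K$ in $\R^2$. This boundary is a curve, possibly degenerate, of length at most $4L^{-l}$. Hence the points $z\in\Gamma\cap Q$ with $l\notin S(z)$ meet at most $c_0L$ subsquares, where $c_0\ge1$ is an absolute constant.

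Fix $I\subset\{0,\ldots,i-1\}$. Applying this count for $l=0,\ldots,i-1$, we see that the points $z$ with $S(z)\cap[0,i)=I$ meet at most
$$
L^{2|I|}(c_0L)^{i-|I|}\le c_0^iL^{i+|I|}
$$
squares of side $L^{-i}$. If such a square contains a point $z$ with $\nu_i(z)>|I|+\ve i$, then $\xi$ maps its part of $\Gamma$ into an interval of length $2L^{-i-|I|-\ve i}$. Summing over the $2^i$ sets $I$ shows that
$$
\xi\big(\{z\in\Gamma\mid\nu_i(z)>N_i(z)+\ve i\}\big)
$$
has outer measure at most $2(2c_0L^{-\ve})^i$. Choose $L$ with $L^\ve\ge4c_0$. By the Borel--Cantelli lemma, the points lying in infinitely many of these images form a null set. Since $\Omega$ is not null, \eqref{up} holds for some $z$. We fix this $z$ and drop it from the notation.

\smallskip
{\bf Step 2.} {\em For all large $i$,}
\begin{equation}\label{pers}
j\in S,\quad i\le j\le(1+\lambda+\ve)i\quad\Longrightarrow\quad\nu_j\le\nu_i+2.
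\end{equation}
By \eqref{up} we have $s_i>0$. Choose $z_*\in\Gamma_i$ and $e=\pm1$ with $e(\xi(z_*)-\xi(z))\ge3s_i/4$. Apply Lemma~\ref{red}(b) at $\xi(z)$ with $t=4Cs_i$. With $C':=C(4C)^q$, it gives $\zeta\in\R^2$ such that
\begin{equation}\label{lin}
e\big(\xi(z')-\xi(z)\big)\le\la\zeta,z'-z\ra+\tfrac14s_l+C's_i^q\quad\text{for all }l\ge i,\ z'\in\Gamma_l.
\end{equation}
For large $i$ we have $C's_i^q\le s_i/4$. Taking $l=i$ and $z'=z_*$ then yields $\|\zeta\|\ge L^{-\nu_i}/8$.

Since $j\in S$, some $z'\in\Gamma_j$ satisfies $\la\zeta,z'-z\ra\le-\|\zeta\|L^{-j-1}$. By \eqref{lin} with $l=j$ we get $\|\zeta\|L^{-j-1}\le\frac54s_j+C's_i^q$, and therefore
$$
\frac{L^{-\nu_i}}{8L}\le\frac54L^{-\nu_j}+C'L^{j-i}s_i^{q-1}L^{-\nu_i}.
$$
By \eqref{low}, $s_i^{q-1}=O(L^{-(\alpha-1)i})$, so that $L^{j-i}s_i^{q-1}=O(L^{-2\ve i})$. For large $i$ the last term above is thus at most $L^{-\nu_i}/(16L)$. Hence $L^{-\nu_j}\ge L^{-\nu_i}/(20L)$, which proves \eqref{pers}.

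\smallskip
{\bf Step 3.} {\em Relations \eqref{low}, \eqref{up}, and \eqref{pers} are incompatible.}

By \eqref{low} and \eqref{up}, the set $S$ is infinite. Fix a large $i_0$. Divide $S\cap[i_0,\infty)$ into {\em blocks} by cutting between consecutive elements $j<j'$ whenever $j'>(1+\lambda+\ve)j$.

Let $a$ be the first element of a block and $b$ any element of it. Move from $a$ to $b$ by passing from $i$ to the largest element of the block not exceeding $\min\{b,(1+\lambda+\ve)i\}$. Any two consecutive moves multiply the index by more than $1+\lambda+\ve$, so there are $O(\log b)$ moves. Using \eqref{low}, \eqref{pers}, and \eqref{up} in turn, we obtain
$$
(\alpha-1)b-O(1)\le\nu_b\le\nu_a+O(\log b)\le N_a+\ve b+O(\log b).
$$
The constants here do not depend on the block or on $i_0$. For large $i_0$ it follows that $\lambda(b+1)\le N_a$. Thus every block is finite, and there are infinitely many blocks.

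Let $a_m$ and $b_m-1$ be the first and last elements of the $m$th block. For large $i_0$ we have
$$
\lambda b_m\le N_{a_m},\qquad N_{a_{m+1}}\le N_{a_m}+b_m-a_m,\qquad a_{m+1}\ge(1+\lambda)b_m.
$$
Let $g_m:=a_m-N_{a_m}$, the number of integers in $[0,a_m)$ outside $S$. Since $[b_m,a_{m+1})$ misses $S$,
$$
g_{m+1}\ge g_m+\lambda b_m,\qquad\lambda b_{m+1}\le N_{a_{m+1}}\le b_m-g_m.
$$
The ratios $h_m:=g_m/b_m\in[0,1)$ therefore satisfy $h_{m+1}\ge\lambda(h_m+\lambda)/(1-h_m)$. Consequently,
$$
h_{m+1}-h_m\ge\frac{h_m^2-(1-\lambda)h_m+\lambda^2}{1-h_m}\ge\lambda^2-\frac{(1-\lambda)^2}4=\frac{(3\lambda-1)(\lambda+1)}4>0
$$
for every $m$. This contradicts $h_m<1$ and completes the proof.
\end{proof}

\section{Operators with Higher-Order Subregularity along Subspaces}

Both constructions rest on the next lemma. It shows that an inequality of the type in Lemma~\ref{red}(b), with a bound on the multiplier, is also sufficient.

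\begin{Lemma}[\bf construction of operators]\label{build}
Let $E$ and $Z$ be Hilbert spaces, let $q>1$, let $f\colon E\to\R$ be continuous and convex, and let $\sigma\colon E\to Z$. Let $\Phi$ be the largest l.s.c.\ convex minorant of
$$
\psi(x,z):=f(x)+\|z-\sigma(x)\|^{q+1}.
$$
Fix $\ox\in E$ and $\bar u\in\partial f(\ox)$, and put $D(x):=f(x)-f(\ox)-\la\bar u,x-\ox\ra$. Suppose that there are $C,\delta_0>0$ such that every $w\in E$ with $\|w\|\le\delta_0$ admits $\eta\in Z$ with $\|\eta\|\le C\|w\|^q$ and
\begin{equation}\label{N}
\la w,x-\ox\ra\le D(x)+\la\eta,\sigma(x)-\sigma(\ox)\ra+C\|w\|^{q+1}\quad\text{for all }x\in E.
\end{equation}
Then the maximal monotone operator $F_\Phi$ in \eqref{partial} is strongly $q$-subregular at $\big((\ox,0),(\bar u,\sigma(\ox))\big)$, with constants depending only on $C$, $\delta_0$, and $q$.
\end{Lemma}
\begin{proof}
Translating the variables and subtracting an affine function from $f$ only translates $\gph F_\Phi$. So we may assume $\ox=0$, $\sigma(0)=0$, $\bar u=0$, and $f=D$. Then $0\le\Phi\le\psi$ and $\Phi(0,0)=0$. Hence $\Phi$ is proper and $(0,0)\in F_\Phi(0,0)$.

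Let $(u,z)\in F_\Phi(x,\zeta)$ with $\|(u,z)\|\le\delta$, where $0<\delta\le\delta_0/2$. Choose $w$ with $\|w\|\le2\delta$ and $\la w,x\ra=2\delta\|x\|$, and take the corresponding $\eta$. We have $\la\eta,v\ra+\|v\|^{q+1}\ge-\|\eta\|^{1+1/q}$ for all $v\in Z$. Together with \eqref{N}, this gives
$$
\psi(x',z')\ge\la w,x'\ra-\la\eta,z'\ra-\|\eta\|^{1+1/q}-C\|w\|^{q+1}\quad\text{for all }(x',z').
$$
The right side is continuous and affine, so it also minorizes $\Phi$. In particular,
$$
\Phi(x,z)\ge2\delta\|x\|-C_1\delta^{q+1},
$$
where $C_1$ depends only on $C$ and $q$.

Now choose $z'$ with $\|z'-z\|\le\delta$ and $\la\zeta,z'-z\ra=\delta\|\zeta\|$. Since $(u,\zeta)\in\partial\Phi(x,z)$,
$$
\Phi(x,z)-\delta\|x\|+\delta\|\zeta\|\le\Phi(0,z')\le(2\delta)^{q+1}.
$$
The last two estimates yield $\|x\|+\|\zeta\|\le(C_1+2^{q+1})\delta^q$. This is the required bound when $\|(u,z)\|\le\delta_0/2$. For larger $(u,z)$ and $\|(x,\zeta)\|\le1$, the bound holds with the constant $(2/\delta_0)^q$.
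\end{proof}

\begin{Theorem}[\bf examples in infinite dimensions]\label{hilb}
Let $E$ be a closed separable subspace of $X$. Suppose that either $1<q<2$ and $E^\perp$ is infinite-dimensional, or $q=2$ and the Hilbert dimension of $E^\perp$ is at least the continuum. Then there is a maximal monotone operator $F$ on $X$ with $E\subset\Sigma_q(F)$, and the constants in \eqref{sub} are uniform along $E$.
\end{Theorem}
\begin{proof}
Let $q<2$. By Schoenberg's theorem \cite{sch}, the kernel $\exp(-\|x-x'\|^a)$ is positive definite on a Hilbert space whenever $0<a\le2$. So there is a mapping $\sigma$ from $E$ into the unit sphere of a Hilbert space with $\la\sigma(x),\sigma(x')\ra=\exp(-\|x-x'\|^{2-q})$. It is continuous, so its range is separable and may be placed in $Z:=E^\perp$. For $q=2$, let $\{\sigma(x)\}_{x\in E}$ be an orthonormal family in $Z:=E^\perp$. In both cases,
$$
1-\la\sigma(x),\sigma(\ox)\ra\ge\tfrac12r^{2-q}\quad\text{whenever }0<r:=\|x-\ox\|\le1.
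$$
Take $f:=\frac12\|\cdot\|^2$, so that $D(x)=r^2/2$. Given $\ox$ and $w$ with $t:=\|w\|\le1/2$, put $\eta:=-(2t)^q\sigma(\ox)$. Then
$$
\la\eta,\sigma(x)-\sigma(\ox)\ra=(2t)^q\big(1-\la\sigma(x),\sigma(\ox)\ra\big)\ge0.
$$
For $0<r\le2t$ this quantity is at least $\frac12(2t)^qr^{2-q}\ge tr$. For $r\ge2t$ we have $D(x)\ge tr$. Hence \eqref{N} holds at every $\ox\in E$, and Lemma~\ref{build} applies.
\end{proof}

In finite dimensions we take for $\sigma$ a lacunary sum of triangular waves. The coordinates are reused cyclically, as in Assouad's embedding \cite{as}, but the wavelengths decrease doubly exponentially. Each corner of a wave is absorbed by a convex corner of $f$.

\begin{Theorem}[\bf examples in finite dimensions]\label{wave}
Let $p>k\ge1$ be integers, let $\rho:=k/p$, and let $q:=1+(1-\rho)\rho^{\rho/(1-\rho)}$. Then there is a maximal monotone operator $F$ on $\R^k\times\R^p$ with $\R^k\times\{0\}\subset\Sigma_q(F)$, and the constants in \eqref{sub} are uniform along this subspace.
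\end{Theorem}
\begin{proof}
{\bf Step 1: the scales.} Put $\vartheta:=q-1\in(0,1)$ and $\beta:=(p/k)^{1/(p-k)}>1$, so that $\vartheta=\beta^{-k}-\beta^{-p}$. For $j\ge0$ define
$$
\tau_j:=\frac1\vartheta\Big(\frac{3\beta^j}{\beta-1}-j\Big),\qquad t_j:=2^{-\tau_j},\qquad\ell_j:=2^jt_j,\qquad M_j:=t_{j+k}^{-\vartheta}.
$$
Since $\tau_{j+1}-\tau_j\ge2/\vartheta$, we have $t_{j+1}\le t_j/4$, $\ell_j\le1$, and $M_{j+1}\ge4M_j$. The identity $\vartheta\beta^{p+k}-\beta^p+\beta^k=0$ gives
$$
\vartheta\tau_{j+p+k}-\tau_{j+p}+\tau_{j+k}=(p-k)/\vartheta-(j+p+k).
$$
With $c_*:=2^{(p-k)/\vartheta-k}$, this means that
\begin{equation}\label{amp}
M_{j+p}\,\ell_{j+p}=c_*t_{j+k}\quad\text{for all }j\ge0.
\end{equation}

{\bf Step 2: the functions $\sigma$ and $f$.} Number the standard basis vectors of $\R^k$ and $\R^p$ periodically as $b_j$ and $e_j$, so that $b_{j+k}=b_j$ and $e_{j+p}=e_j$. Let $\varphi$ be the piecewise linear interpolant of $s\mapsto s^2$ at the integers. Define
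$$
W_j(x):=M_j\,d\big(\la b_j,x\ra;2\ell_j\mathbb Z\big),\qquad f_j(x):=t_j\ell_j\,\varphi\big(\la b_j,x\ra/\ell_j\big),
$$
and put $\sigma:=\sum_{j\ge0}W_je_j$ and $f:=\sum_{j\ge0}f_j$. The first series converges by \eqref{amp}, because $0\le W_j\le M_j\ell_j$. The second converges because $0\le f_j(x)\le2^{-j}\|x\|^2+t_j$. Thus $f$ is finite and convex, hence continuous.

Fix $\ox\in\R^k$ and regard $W_j$ and $f_j$ as functions of the single variable $\la b_j,x\ra$. Denote their right derivatives at $\ox$ by $\omega_jM_j$ and $u_j$, where $\omega_j=\pm1$ and $|u_j|\le2^{1-j}\|\ox\|+t_j$. Put
$$
D_j(x):=f_j(x)-f_j(\ox)-u_j\la b_j,x-\ox\ra\ge0.
$$
Then $\bar u:=\sum_ju_jb_j$ belongs to $\partial f(\ox)$, and $D=\sum_jD_j$ in Lemma~\ref{build}. The slopes of $f_j$ and $W_j$ jump only on $\ell_j\mathbb Z$, by $2t_j$ and $\pm2M_j$ respectively. So both functions $(M_j/t_j)f_j\pm W_j$ are convex, which gives
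\begin{equation}\label{corner}
\big|W_j(x)-W_j(\ox)-\omega_jM_j\la b_j,x-\ox\ra\big|\le\frac{M_j}{t_j}D_j(x)\quad\text{for all }x\in\R^k.
\end{equation}

{\bf Step 3: verification of \eqref{N}.} For $w=0$ take $\eta=0$. Now let $0<t:=2k\|w\|\le t_{k-1}$. Choose $J\ge k-1$ with $t_{J+1}<t\le t_J$, and put $I:=\{J-k+1,\ldots,J\}$. For $j\in I$ define
$$
v_j:=\sum_{0\le i\le j,\ i\equiv j\ ({\rm mod}\ p)}\omega_i\frac{M_i}{M_j}\,b_i.
$$
The vectors $b_j$, $j\in I$, form the standard basis of $\R^k$, and $\|v_j-\omega_jb_j\|_1\le1/3$. Hence $\|\sum_{j\in I}a_jv_j\|_1\ge\frac23\sum_{j\in I}|a_j|$ for all real $a_j$. We can therefore write
$$
w=\sum_{j\in I}a_jv_j\quad\text{with}\quad\sum_{j\in I}|a_j|\le\tfrac32\|w\|_1\le t.
$$
Put $\eta:=\sum_{j\in I}(a_j/M_j)e_j$. For $j\in I$ we have $t_{j+k}\le t_{J+1}<t$, and so $1/M_j\le t^\vartheta$. Thus $\|\eta\|\le\sum_{j\in I}|a_j|/M_j\le t^q$. Furthermore,
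$$
\la\eta,\sigma(x)-\sigma(\ox)\ra=\sum_{j\in I}\frac{a_j}{M_j}\sum_{i\equiv j\ ({\rm mod}\ p)}\big(W_i(x)-W_i(\ox)\big),
$$
and each index $i$ occurs at most once, because $k<p$.

In the terms with $i\le j$, replace $W_i(x)-W_i(\ox)$ by $\omega_iM_i\la b_i,x-\ox\ra$. These terms then add up to $\la w,x-\ox\ra$. By \eqref{corner}, each replacement causes an error of at most $D_i(x)$, since $M_i\le M_j$ and $|a_j|\le t\le t_i$. The total error is at most $D(x)$.

By \eqref{amp}, the terms with $i>j$ add up in absolute value to at most
$$
\sum_{j\in I}\frac{|a_j|}{M_j}\sum_{m\ge0}c_*t_{j+mp+k}\le2c_*t^{q+1}.
$$
This proves \eqref{N} with constants independent of $\ox$, and Lemma~\ref{build} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main1} and~\ref{main2}]
If $n\le2k$, then Theorem~\ref{obs}(iii) applies to every $q>1$. If $n\ge2k+1$, it applies to every $q>2-\rho$, while Theorem~\ref{wave} with $p=n-k$ supplies the examples. This proves Theorem~\ref{main2} and Theorem~\ref{main1}(i). For $k=1$ and $p=2$, Theorem~\ref{wave} gives $q=5/4$; together with Theorem~\ref{five} this proves Theorem~\ref{main1}(ii). Parts (iii) and (iv) follow from Theorems~\ref{obs} and~\ref{hilb}.
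\end{proof}

\section{Concluding Remarks}

For $q>1$, the growth theorem of \cite{mo} extends from convex subdifferentials to all maximal monotone operators in Hilbert spaces, at the price of replacing $q$ by $q-1$. The same price is paid for locally bounded monotone perturbations. This loss is what allows higher-order subregularity to hold along a whole line. All our examples have the form \eqref{partial}, which is the form of the Karush--Kuhn--Tucker operator of a convex problem with perturbation function $\Phi$. The thresholds found here therefore remain the same within that smaller class.

We have not determined the best order along a line in $\R^n$ for $4\le n<\infty$. By Theorem~\ref{main2}, its supremum lies between $1+(n-2)(n-1)^{-(n-1)/(n-2)}$ and $2-1/(n-1)$, and both bounds tend to $2$. The best order along subspaces of dimension $k\ge2$ in $\R^n$, $n\ge2k+1$, also remains open. There Theorem~\ref{main2} determines the supremum of $q-1$ up to a factor of $e$, because $\rho^{\rho/(1-\rho)}>1/e$.

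\end{document}
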